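# A Square-Root Depth Law for Preconditioning by Softmax Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Lutz, Haris, Gangrade and Saligrama found that a softmax transformer trained on linear systems learns a two-scalar update that improves conditioning. They replaced its softmax by a row minimum to obtain the preconditioner RAPID, and proved that an idealized RAPID takes $O(d\log d\,\log\kappa)$ steps. The learned update itself had no guarantee.

We prove that the learned update is quadratically faster, and that its speed is optimal. At a suitable temperature it conditions every $d\times d$ positive definite matrix in $O(\sqrt{d/\log d}\,\log\kappa)$ layers. More generally, under the same random mixing, with steps bounded below one and $s$ attended keys per token, the best depth of any attention rule is
$$\Theta\Big(\Big(\sqrt{\tfrac{d}{\log d}}+\tfrac{d}{s\log d}\Big)\log\kappa\Big).$$
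We also construct a network of the trained form, with fixed weights, that solves the Gaussian training task to inverse-polynomial error in $O(\sqrt{d\log d})$ layers.

## 1 Introduction

Trained transformers are increasingly studied as a source of numerical algorithms. Lutz et al. (2026) trained a single-head softmax model on systems $Xw=y$, rotating the examples at random in every layer. Each trained layer was well described by a step size $\alpha$ and an attention scale $\gamma$. Most layers had $\alpha\gamma<0$ and $|\alpha|<1$, and these layers typically lowered the condition number of $XX^\top$. Their theorem, however, concerns a hand-designed sparse substitute for this layer. This leaves a basic question:

> *How good is the algorithm that the transformer actually learned, and could any other attention pattern do better?*

We answer both parts up to constant factors.

**The depth law.** Put
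$$D(d,s)=\sqrt{\frac d{\log d}}+\frac d{s\log d}.$$
The table gives the expected number of layers that bring a symmetric positive definite (SPD) matrix from condition number $\kappa$ to a constant.

| Rule | Keys per token | Layers |
|---|---|---|
| Idealized RAPID (Lutz et al., 2026) | $1$ | $O(d\log d\,\log\kappa)$ |
| Learned softmax layer (Theorem 5) | $d$ | $O(\sqrt{d/\log d}\,\log\kappa)$ |
| Sampled softmax (Theorem 5) | $s$ | $O(D(d,s)\log\kappa)$ |
| Every rule with steps at most $\alpha_0<1$ (Theorem 8) | $s$ | $\Omega(D(d,s)\log\kappa)$ |

So passing from soft to hard attention squares the dimension factor, and $\sqrt{d/\log d}$ keys per token restore the full speed.

**What the layer computes.** On average, the learned layer is a damped Newton–Schulz step of size about $d^{-1/2}$. Each realization also contains a perturbation of constant operator norm, which is much larger than this signal. The main task is to show that these perturbations do not accumulate.

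**Why nothing is faster.** A sparse correction has few degrees of freedom, so it cannot contract a random subspace by much. A dense correction with bounded attention mass can be replaced by a sparse one at small cost. These two observations bound every rule, including one with unlimited computation.

**Contributions.**

- We give the first convergence guarantee for the learned layer, valid for all spectra.
- We determine the optimal depth at every attention sparsity. For polynomial $\kappa$, the sparse lower bound also holds with arbitrary step sizes and with Hadamard mixing or no mixing.
- We prove that the trained architecture solves its prediction task in about $\sqrt d$ layers, with input-independent weights that obey the observed sign rule.

## 2 Related Work

**Transformers as numerical solvers.** Linear attention can whiten its data and implement Newton-type iterations (von Oswald et al., 2023; Ahn et al., 2023; Vladymyrov et al., 2024). Fu et al. (2024) observe second-order behavior in trained models. Yan et al. (2026) implement preconditioned Richardson iteration with softmax attention and feed-forward blocks. We analyze the layer extracted by Lutz et al. (2026), which has one head, no scratch coordinates and bounded steps. From that paper we take the use of a two-sided spectral potential and of a drift computed by conditioning on one row of the rotation.

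**Local orthogonalization.** Random pairwise row operations condition a matrix in $O(d^2\log(d\kappa))$ operations (Detherage and Shah, 2025; see also Steinerberger, 2024). Frerix and Bruna (2019) use counting to show that approximating generic orthogonal matrices takes $\Omega(d^2/\log d)$ Givens rotations. Theorem 10 is a counting bound of this kind. The logarithmic gain from selecting extreme coordinates after a rotation also appears in source coding (No and Weissman, 2016).

**Matrix–vector lower bounds.** Solving polynomially conditioned systems to high accuracy takes $\Omega(d)$ matrix–vector products (Braverman et al., 2020; Dereziński et al., 2026). An attention layer transforms the whole matrix, so these results do not bound its depth.

**Tools.** Our potential is a truncated form of the barrier of Batson et al. (2012). We also use a spherical analogue of Stein's identity, the Lieb–Thirring inequality, Maurey's sampling argument (Pisier, 1981), and a density formula of Chikuse (1990).

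## 3 Attention layers as conditioning steps

Throughout, $\alpha_0\in(0,1)$ is fixed and $d$ is sufficiently large in terms of $\alpha_0$. Constants may depend on $\alpha_0$, but not on $d$, $s$ or the matrix. The norm $\|\cdot\|$ is Euclidean or spectral, and $\sigma$ is the row-wise softmax.

### 3.1 The learned layer

The state consists of examples $X\in\mathbb R^{d\times d}$, labels $y=Xw$, a query $q$, and a readout $\hat y$ that starts at zero. Write $G=XX^\top$. A layer draws a fresh Haar-distributed $U\in O(d)$ and forms
$$\widetilde G=UGU^\top,\qquad K=\sigma(\gamma\widetilde G),\qquad C=I+\alpha K,\qquad p=\sigma(\gamma UXq).$$
It then updates
$$X^+=U^\top CUX,\quad y^+=U^\top CUy,\quad q^+=q+\alpha X^\top U^\top p,\quad \hat y^+=\hat y+\alpha y^\top U^\top p. \tag{1}$$
This is the two-scalar iteration of Lutz et al. (2026). The new Gram matrix has the same spectrum as
$$H=C\widetilde GC^\top .$$
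The quantity $\hat y-q^\top w$ is conserved. After $L$ layers, the prediction $-\hat y_L$ therefore differs from $q_0^\top w$ by exactly $|q_L^\top w|$.

### 3.2 General and sparse rules

**The competitors.** An *$(\alpha_0,s)$-rule* uses $C=I+B$, where each row of $B$ has at most $s$ nonzero entries and $\ell_1$ norm at most $\alpha_0$. The matrix $B$ may depend arbitrarily on $G$, $U$ and the past. This covers any score function, and any collection of heads whose scalar steps have total absolute value at most $\alpha_0$.

By the Neumann series, the rows of $C^{-1}$ have $\ell_1$ norm at most $\beta=(1-\alpha_0)^{-1}$. Hence
$$\|C\|\le2\sqrt d,\qquad \|C^{-1}\|\le\beta\sqrt d. \tag{2}$$

**The algorithm.** Set $\nu=\theta\sqrt{\log d/d}$, where $\theta>0$ is a small absolute constant. Let $c_0>0$ be a small constant depending on $\alpha_0$.

> **Algorithm 1: Softmax conditioning.** Starting from $G\succ0$, repeat:
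>
> 1. Draw $U$, and set $K=\sigma(\gamma UGU^\top)$ with $\gamma=-\nu d/\|G\|$.
> 2. *Dense version:* take $\alpha=\alpha_0$ and $B=\alpha K$.
>
>    *Sampled version:* let each row of $\widehat K$ be the average of $s$ independent one-hot draws from that row of $K$. Take $\alpha=\min\{\alpha_0,c_0s\nu\}$ and $B=\alpha\widehat K$.
> 3. Replace $G$ by $U^\top(I+B)UGU^\top(I+B)^\top U$.

The dense version is the learned layer. The sampled version with $s=1$ selects row minima after adding Gumbel noise, so it is a randomized relative of RAPID.

**Where does the square root come from?** When $\|G\|=1$, the off-diagonal entries of $\widetilde G$ have scale at most $d^{-1/2}$. A full Newton–Schulz correction can thus have row mass $\sqrt d$, while one layer supplies mass $\alpha$. Favoring the extreme entries gains a factor $\sqrt{\log d}$, so the progress per layer is about $\alpha\nu$. Sampling adds variance $\alpha^2/s$, which must not exceed the progress. This forces $\alpha\lesssim s\nu$ and suggests the two terms of $D(d,s)$.

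## 4 Analyzing the Learned Layer

### 4.1 Conditioning guarantee

Proofs for this subsection are in Appendix A. Define
$$\delta=100\log\frac1{1-\alpha_0},\qquad J=\Big\lceil\frac{\log d}{\delta}\Big\rceil,\qquad \kappa_\star=e^{7\delta}.$$
In Lemmas 1, 2 and 4 we assume $0\prec G\preceq I$, $\gamma=-\nu d$ and $0<\alpha\le\alpha_0$. The eigenvalues of $G$ are $\lambda_i$, and their mean is $\bar\lambda$.

**Softmax drift.** The attention matrix has norm about one, but it is small on each fixed direction.

**Lemma 1.** *Let $x$ be a fixed unit vector and $v=Ux$.*

*(a) With probability at least $1-d^{-10}$, all entries of $K$ are at most $d^{-0.98}$, its column sums and its norm are at most $1+d^{-0.48}$, and*
$$\|Kv\|,\ \|K^\top v\|\le d^{-0.48}.$$

*(b) $\big\|\mathbb E[U^\top KU]+\nu(G-\bar\lambda I)\big\|\le d^{-0.97}$.*

By (b), the mean update is $X\mapsto(I-\alpha\nu(G-\bar\lambda I))X$ up to a small error. This is the damped Newton–Schulz step. Opposite signs of $\alpha$ and $\gamma$ make it pull the eigenvalues together.

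**Steps of constant size.** A Taylor bound in terms of $\|K\|$ would force $\alpha\lesssim d^{-1/2}$ and erase the speedup. We instead reduce to single directions. Fix an orthonormal eigenbasis $x_i$ of $G$ and put $v_i=Ux_i$. Let $\mathcal E$ be the event that Lemma 1(a) holds for all of them, so $\Pr(\mathcal E)\ge1-d^{-9}$.

**Lemma 2.** *On $\mathcal E$, every integer $j$ with $1\le|j|\le J$ satisfies*
$$\operatorname{tr}H^j\le\sum_i\lambda_i^j\big(1+2j\alpha\,v_i^\top Kv_i+\alpha d^{-0.9}\big).$$

**Potential function.** For $A\succ0$ let $m_j(A)=\operatorname{tr}(A^j)/d$. Define $\Lambda(A)>0$ and $\Phi$ by
$$\sum_{j=1}^J\frac{m_j(A)}{\Lambda(A)^j}=\frac1\delta,\qquad \Phi(G)=\log\Lambda(G)+\log\Lambda(G^{-1}).$$
The numbers $\pi_j=\delta m_j/\Lambda^j$, $1\le j\le J$, sum to one. Let $\mu=\sum_jj\pi_j$.

**Lemma 3.** *Let $A\succ0$ have eigenvalues $a_i$.*

*(i) $e^{-2\delta}\|A\|\le\Lambda(A)\le e^{\delta}\|A\|$.*

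*(ii) If $m_j(A')\le(1+\epsilon_j)m_j(A)$ for $1\le j\le J$, then*
$$\log\frac{\Lambda(A')}{\Lambda(A)}\le\frac1\mu\sum_j\pi_j\epsilon_j+2J^2\max_j\epsilon_j^2 .$$

*(iii) The probability weights $\omega_i=\mu^{-1}\sum_jj\pi_j\,a_i^j/\operatorname{tr}A^j$ satisfy $\sum_i\omega_i/a_i\le e^{3\delta}/\|A\|$.*

*(iv) $\displaystyle\frac1\mu\sum_jj\pi_j\sum_{a=0}^j\frac{m_am_{j-a}}{m_j}\le2(1+1/\delta)$.*

By (i), $\Phi$ is within a constant of $\log\kappa$. Property (iv) is the reason for combining many moments. With a single moment of order $J$, its left side could be $J+1$, which would cost a factor $\log d$ in the next lemma.

**Lemma 4.** *Let $G^+$ be the output of the sampled layer, and suppose $d^{-3}\le\alpha^2/s\le d^{-0.4}$. Then, for a constant $C_1$,*
$$\mathbb E\big[(\Phi(G^+)-\Phi(H))\mathbf 1_{\mathcal E}\big]\le C_1\alpha^2/s .$$

**Main result.** Combining the drift with the noise bound gives the guarantee.

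**Theorem 5.** *Run Algorithm 1 from any $G_0\succ0$, and let $\tau$ be the first time that $\kappa(G_\tau)\le\kappa_\star$. The dense version satisfies*
$$\mathbb E\tau=O\big(\sqrt{d/\log d}\,\log\kappa(G_0)\big).$$
*For every $1\le s\le d$, the sampled version satisfies $\mathbb E\tau=O\big(D(d,s)\log\kappa(G_0)\big)$.*

Since $\kappa_\star\to1$ as $\alpha_0\to0$, every fixed target above one is reachable. Constant steps do leave a residual spread: from $G=I$, one dense layer produces condition number $(1+\alpha)^2+o(1)$.

### 4.2 Prediction with fixed weights

Algorithm 1 reads $\|G\|$ to set its temperature, which a trained network cannot do. The next result, proved in Appendix C, removes this dependence and controls the prediction.

**Theorem 6.** *Fix $b\in(0,1)$ and $c\ge1$. There are $L=O_{b,c}(\sqrt{d\log d})$ pairs $(\alpha_\ell,\gamma_\ell)$, depending only on $b,c,d$, with $\alpha_\ell\gamma_\ell<0$ and $|\alpha_\ell|\le1/2$, such that the following holds. For every task with*
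$$d^{-c}I\preceq XX^\top\preceq\tfrac14I,\qquad \det(XX^\top)\ge b^d,\qquad\|q\|\le\tfrac12, \tag{3}$$
*the network (1) predicts $q^\top w$ within $d^{-c}\|w\|$ with probability $1-o(1)$.*

For suitable $b$ and $c$, standard Gaussian tasks satisfy (3) with probability $1-o(1)$ after division by $5\sqrt d$. This scaling can be absorbed into the $\gamma_\ell$.

The determinant condition can always be met by appending about $d\log d$ trivial equations, that is, by replacing $X$ with $X\oplus\frac12I$. With this padding, one network of depth $O(\sqrt d\log d)$ handles every normalized system with a given polynomial bound on its condition number.

## 5 Optimality

Proofs for this section are in Appendix B.

**A volume potential.** Let $k=\lfloor d/2\rfloor$. Let $\kappa_{1/2}(G)$ be the geometric mean of the top $k$ eigenvalues divided by that of the others, so $\kappa_{1/2}\le\kappa$. With the eigenvalues in decreasing order, set
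$$\Psi(G)=\sum_{i\le k}\log\lambda_i-\frac kd\log\det G=\frac{k(d-k)}d\log\kappa_{1/2}(G).$$
For invertible $C$ and $V\in\mathbb R^{d\times k}$ with orthonormal columns, set
$$\psi(C,V)=\log\det(V^\top C^\top CV)-\frac kd\log\det(C^\top C).$$
If $V$ consists of the top $k$ eigenvectors of $G$, then interlacing for $G^{1/2}C^\top CG^{1/2}$ gives
$$\Psi(CGC^\top)\ge\Psi(G)+\psi(C,V). \tag{4}$$
After Haar mixing, $V$ is uniformly distributed.

**Lemma 7.** *For uniform $V$, with the supremum over all $B$ allowed in an $(\alpha_0,s)$-rule,*
$$\mathbb E\sup_B\big(-\psi(I+B,V)\big)=O\big(\min\{s\log d,\ \sqrt{d\log d}\}\big).$$

**Theorem 8.** *For every $(\alpha_0,s)$-rule, every $G_0\succ0$ and every $\kappa_1\ge1$, the first time $\tau$ with $\kappa(G_\tau)\le\kappa_1$ satisfies*
$$\mathbb E\tau\ge c\,D(d,s)\log\frac{\kappa_{1/2}(G_0)}{\kappa_1},$$
*where $c>0$ depends only on $\alpha_0$.*

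**Corollary 9 (Depth law).** *For $1\le s\le d$ and $\kappa\ge4$, the least worst-case expected number of layers in which an $(\alpha_0,s)$-rule reduces condition number $\kappa$ to at most $2$ is $\Theta(D(d,s)\log\kappa)$.*

For the lower bound, take $k$ eigenvalues equal to $\kappa$ and the rest equal to one. For the upper bound, apply Theorem 5 with a step bound small enough that $\kappa_\star\le2$.

**Beyond Haar mixing and bounded steps.** For polynomial $\kappa$, the sparse term needs neither assumption.

**Theorem 10.** *There is an absolute $c>0$ with the following property. Let $\kappa\ge4$ and $G=I+(\kappa-1)VV^\top$ with $V$ uniform. Let $Q_1,\dots,Q_L$ be any $d\times d$ matrices independent of $V$, where*
$$1\le L\le\frac{c\,d\log\kappa}{s\log(d\kappa)}.$$
*With probability at least $1-\kappa^{-d^2/50}$, no real matrices $C_\ell$ with at most $s$ nonzeros per row make $P=C_LQ_L\cdots C_1Q_1$ satisfy $\kappa(PGP^\top)\le\sqrt\kappa$.*

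In particular, practical RAPID needs $\Omega(d\log\kappa/\log(d\kappa))$ steps on these inputs, however its step sizes are tuned.

## 6 Conclusion

The layer that the transformer learned is a general-purpose preconditioner, and it is depth-optimal up to constants among randomly mixed rules with steps bounded below one. Its mean is a Newton–Schulz step. Its speed comes from averaging over many keys, which is exactly what RAPID's row minimum gives up.

The results have limits. They count layers rather than arithmetic operations, and the constants are too large to give numerical predictions at $d=15$. The lower bounds concern conditioning, not prediction for a single query. The square-root bound needs the step restriction, since undamped Newton–Schulz takes $O(\log\kappa)$ steps. Finally, we have not shown that training finds the temperature used here.

## A Proof of the Conditioning Guarantee

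### A.1 Softmax of a random direction

**Lemma 11.** *Let $n\ge3$, $h\in\mathbb R^n$, $z\ge0$ and $\gamma\neq0$. Let $\xi=Oh$ with $O$ Haar in $O(n)$. Put $p_j=e^{\gamma\xi_j}/(z+\sum_le^{\gamma\xi_l})$, $p=(p_1,\dots,p_n)$ and $p_0=1-\sum_{j\ge1}p_j$. Then*
$$\mathbb E\,O^\top p=\frac{\gamma(1-\epsilon)}{n-1}\,h,\qquad 0\le\epsilon\le3\,\mathbb E\max_{j\ge0}p_j .$$

*Proof.* The mean is fixed by every orthogonal map that fixes $h$, so it is a multiple of $h$. We may assume $\rho=\|h\|>0$. The inner product of the mean with $h$ is $\mathbb E\langle p,\xi\rangle$.

Let $f(\xi)=\log(z+\sum_je^{\gamma\xi_j})$. In polar coordinates, the spherical part of the Laplacian integrates to zero, so
$$\frac{n-1}\rho\,\mathbb E\,\partial_rf=\mathbb E[\Delta f-\partial_r^2f].$$
Here $\rho\,\partial_rf=\gamma\langle p,\xi\rangle$ and $\nabla^2f=\gamma^2(\operatorname{diag}p-pp^\top)$. Hence $\Delta f=\gamma^2(1-p_0-\|p\|^2)$ and $0\le\partial_r^2f\le\gamma^2\max_jp_j$. Since $\|p\|^2\le\max_jp_j$, the claim follows. ∎

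### A.2 The attention matrix: proof of Lemma 1

**Part (a).** If $f$ is $\ell$-Lipschitz in the Frobenius norm, then on each component of $O(d)$,
$$\Pr(|f-\mathbb Ef|>t)\le2e^{-cdt^2/\ell^2} \tag{5}$$
for an absolute $c>0$ (Meckes, 2019, Chapter 5). Each function to which we apply (5) is unchanged by swapping some pair of rows of $U$. It therefore has the same law on both components.

The map $U\mapsto\widetilde G$ is 2-Lipschitz, and each off-diagonal entry has a symmetric law. If $\theta$ is small enough, (5) shows that with probability at least $1-d^{-11}$,
$$|\gamma\widetilde G_{ij}|\le0.01\log d\qquad\text{for all }i\ne j. \tag{6}$$

Let $\phi(t)$ be the exponential of $t$ after clipping $t$ to $[-0.01\log d,\,0.01\log d]$. Both $\phi$ and its Lipschitz constant are at most $d^{0.01}$. Define
$$Z_i=\sum_{j\ne i}\phi(\gamma\widetilde G_{ij}),\qquad T_i=\sum_{j\ne i}\phi(\gamma\widetilde G_{ij})v_j .$$
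Their Lipschitz constants are at most $2|\gamma|d^{0.51}\le d^{1.012}$ and $2|\gamma|d^{0.01}+d^{0.51}\le d^{0.512}$, respectively.

The mean $\bar Z=\mathbb EZ_i$ does not depend on $i$, and $\bar Z\ge d-1$ by Jensen's inequality. Replacing $U$ by $-U$ fixes $\widetilde G$ and negates $v$, so $\mathbb ET_i=0$. By (5), except with superpolynomially small probability,
$$|Z_i-\bar Z|\le d^{0.515},\qquad |T_i|\le d^{0.015}\qquad\text{for all } i.$$

Write $K=D^{-1}W$, where $W_{ij}=e^{\gamma\widetilde G_{ij}}$ is symmetric and the diagonal matrix $D$ holds its row sums. We have $W_{ii}\le1$ because $\gamma<0$. On the events above,
$$D_{ii}=\bar Z\big(1+O(d^{-0.485})\big),\qquad W_{ij}\le d^{0.01},\qquad\|Wv\|=O(d^{0.515}).$$
This bounds the entries of $K$, its column sums, and $\|Kv\|$. As $K$ is row-stochastic, $\|K\|^2$ is at most its largest column sum. Finally, $\|W\|\le\max_iD_{ii}$, so
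$$K^\top v=\bar Z^{-1}Wv+W(D^{-1}-\bar Z^{-1}I)v$$
has norm $O(d^{-0.485})$.

**Part (b).** Let $u_1,\dots,u_d$ be the rows of $U$, viewed as column vectors. Then $U^\top KU=\sum_{i,j}K_{ij}u_iu_j^\top$. Condition on $u_i=u$. The other rows form a Haar basis of $u^\perp$, and for $j\ne i$,
$$\widetilde G_{ij}=\langle u_j,h\rangle,\qquad h=Gu-(u^\top Gu)u .$$
Lemma 11 with $n=d-1$ and $z=W_{ii}$ gives
$$\mathbb E[U^\top KU]=\frac{d\gamma}{d-2}\,\mathbb E\big[(1-\epsilon(u))\,uh^\top\big]+\mathbb E\big[U^\top\operatorname{diag}(K_{ii})U\big].$$
By part (a), the last term and the $L^2$ norm of $\epsilon(u)$ are both $O(d^{-0.98})$.

The fourth moments of the sphere give
$$\mathbb E\,uh^\top=\frac Gd-\frac{2G+d\bar\lambda I}{d(d+2)}=\frac{G-\bar\lambda I}{d+2}.$$
They also show that $\langle u,x\rangle\langle h,x'\rangle$ has $L^2$ norm $O(1/d)$ for all unit vectors $x,x'$. By Cauchy–Schwarz, the term containing $\epsilon(u)$ has norm $O(\nu d^{-0.98})$. Substituting $\gamma=-\nu d$ proves (b). ∎

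### A.3 Moments under a large step: proof of Lemma 2

The Lieb–Thirring inequality states that $\operatorname{tr}(AB)^n\le\operatorname{tr}(A^nB^n)$ for $A,B\succeq0$ and integers $n\ge1$. Apply it to $\widetilde G$ and $C^\top C$, or to their inverses when $j<0$. This gives
$$\operatorname{tr}H^j\le\sum_i\lambda_i^j\,v_i^\top(I+E)^jv_i,\qquad E=C^\top C-I=\alpha(K+K^\top)+\alpha^2K^\top K .$$

On $\mathcal E$, the spectrum of $I+E$ lies in $[(1-\alpha')^2,(1-\alpha')^{-2}]$, where $\alpha'=\alpha_0(1+d^{-0.48})$. The choice of $J$ gives $(1-\alpha')^{-2(J+2)}=O(d^{0.02})$. When $1+t$ lies in this interval, Taylor's theorem therefore gives
$$(1+t)^j\le1+jt+d^{0.03}t^2 .$$
To finish, use $v_i^\top Ev_i=2\alpha v_i^\top Kv_i+\alpha^2\|Kv_i\|^2$ and $\|Ev_i\|\le4\alpha d^{-0.48}$. ∎

### A.4 The potential: proof of Lemma 3

Write $\tilde m_j=m_j/\Lambda^j$, so that $\sum_{j=0}^J\tilde m_j=1+1/\delta$.

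**(i)** At the value $(1+\delta)\|A\|$, the defining sum is below $\sum_{j\ge1}(1+\delta)^{-j}=1/\delta$. This gives the upper bound. Conversely, $\tilde m_J\le1/\delta$ gives $\|A\|\le(d/\delta)^{1/J}\Lambda\le e^{2\delta}\Lambda$.

**(ii)** Let $\epsilon=\max_j|\epsilon_j|$ and $t_0=\mu^{-1}\sum_j\pi_j\epsilon_j$. Under $\pi$, the variable $\epsilon_j-jt_0$ has mean zero and absolute value at most $2J\epsilon$. For $t=t_0+2J^2\epsilon^2$, Hoeffding's lemma gives
$$\delta\sum_j\frac{m_j(A')}{(\Lambda e^t)^j}\le e^{-2J^2\epsilon^2}\sum_j\pi_je^{\epsilon_j-jt_0}\le1 .$$
Hence $\Lambda(A')\le\Lambda e^t$.

**(iii)** The ratios $m_{j-1}/m_j$ are nonincreasing, by Cauchy–Schwarz. Chebyshev's sum inequality then gives
$$\sum_i\frac{\omega_i}{a_i}=\frac1\mu\sum_jj\pi_j\frac{m_{j-1}}{m_j}\le\sum_j\pi_j\frac{m_{j-1}}{m_j}=\frac\delta\Lambda\sum_{j=0}^{J-1}\tilde m_j\le\frac{1+\delta}\Lambda .$$
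Now apply (i).

**(iv)** The left side equals
$$\frac\delta\mu\sum_{a+b\le J}(a+b)\tilde m_a\tilde m_b\le\frac{2\delta}\mu\Big(\sum_{a=1}^Ja\tilde m_a\Big)\Big(\sum_{b=0}^J\tilde m_b\Big)=2(1+1/\delta).\qquad∎$$

### A.5 Sampling noise: proof of Lemma 4

Fix $U\in\mathcal E$, so that $\|C^{-1}\|=O(1)$. Write $\mathbb E_s$ for the expectation over the sampled keys. Put
$$\zeta^2=\alpha^2/s,\qquad N=\widehat K-K,\qquad M=\alpha NC^{-1}.$$
Then $G^+$ has the spectrum of $(I+M)H(I+M)^\top$.

We treat the two halves of $\Phi$ together. Let $(A,A_0,R)$ be either $(H,\widetilde G,C)$ or $(H^{-1},\widetilde G^{-1},C^{-\top})$. In both cases $A=RA_0R^\top$. Let $A^+$ be $G^+$ or its inverse, respectively.

**Step 1: the noise is small in norm.** The matrix $N$ is a sum of $sd$ independent centered matrices of norm at most $2/s$. Both $\mathbb E_sNN^\top$ and $\mathbb E_sN^\top N$ have norm at most $2/s$. The matrix Bernstein inequality (Tropp, 2012) gives
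$$\Pr(\|N\|\ge t)\le2d\exp\Big(-\frac{st^2}{4+4t/3}\Big).$$
So the event $\mathcal F=\{\|M\|\le\zeta\log^3d\}$ fails with superpolynomially small probability. By (2), $\Phi(G^+)-\Phi(H)=O(\log d)$ always holds, so the complement of $\mathcal F$ contributes $o(\zeta^2)$.

**Step 2: expansion.** We have $\operatorname{tr}(A^+)^j=\operatorname{tr}(A(I+S))^j$, where $I+S=[(I+M)^\top(I+M)]^{\pm1}$. On $\mathcal F$,
$$S=\pm(M+M^\top)+S_2+O(\|M\|^3),$$
where $S_2$ is $M^\top M$ or $(M+M^\top)^2-M^\top M$.

By Hölder's inequality, a term of the expanded trace with $r$ factors $S$ is at most $\|S\|^r\operatorname{tr}A^j$ in absolute value. Thus
$$\operatorname{tr}(A^+)^j=\operatorname{tr}A^j+j\operatorname{tr}(A^jS)+\frac j2\sum_{a=1}^{j-1}\operatorname{tr}(A^aSA^{j-a}S)+O(J^3\|M\|^3)\operatorname{tr}A^j .$$

Let $Q_{ab}=\|A^{a/2}MA^{b/2}\|_F^2$ for $a,b\ge0$. Then $\|A^{a/2}(M+M^\top)A^{b/2}\|_F^2\le2Q_{ab}+2Q_{ba}$. Since $\zeta\le d^{-0.2}$, Lemma 3(ii) applies on $\mathcal F$ with
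$$\epsilon_j=\pm2j\frac{\operatorname{tr}(A^jM)}{\operatorname{tr}A^j}+\frac{2j}{\operatorname{tr}A^j}\sum_{a+b=j}Q_{ab}+\zeta^2d^{-0.1}.$$

The first term has mean zero. The rows of $N$ are independent, so
$$\mathbb E_s\big(\operatorname{tr}(A^jM)\big)^2\le\zeta^2\sum_{i,l}K_{il}(C^{-1}A^j)_{li}^2=O(\zeta^2d^{-0.98})(\operatorname{tr}A^j)^2 .$$
In particular, restricting this term to $\mathcal F$ changes its mean by $o(\zeta^2)$. On $\mathcal F$, the second term is $O(J^2\zeta^2\log^6d)$. Hence $J^2\,\mathbb E_s[\max_j\epsilon_j^2\,\mathbf 1_{\mathcal F}]=o(\zeta^2)$, and
$$\mathbb E_s\Big[\log\frac{\Lambda(A^+)}{\Lambda(A)}\mathbf 1_{\mathcal F}\Big]\le\frac2\mu\sum_jj\pi_j\sum_{a+b=j}\frac{\mathbb E_sQ_{ab}}{d\,m_j}+o(\zeta^2), \tag{7}$$
where $\mu,\pi_j,m_j$ refer to $A$. Independence of the rows also gives
$$\mathbb E_sQ_{ab}\le\zeta^2\sum_{i,l}K_{il}\,(A^a)_{ii}\,(C^{-1}A^bC^{-\top})_{ll}. \tag{8}$$

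**Step 3: comparison with the rotated input.** We claim that for $0\le a\le J$ there is a factorization $A^a=Y_aY_a^\top$ with
$$\|Y_a-A_0^{a/2}\|_F^2\le d^{-0.4}\operatorname{tr}A_0^a. \tag{9}$$
On $\mathcal E$, both $\|(R-I)v_i\|$ and $\|(C^{-1}-I)v_i\|$ are $O(d^{-0.48})$. So we can take $Y_0=I$ and $Y_1=RA_0^{1/2}$.

For $a\ge2$, take $Y_a=A^{a/2}$. Weighted AM–GM gives, for $x,y>0$,
$$(x^{a/2}-y^{a/2})^2\le x^a-axy^{a-1}+(a-1)y^a .$$
Sum this over pairs of eigenvalues of $A$ and $A_0$, weighted by the squared overlaps of their eigenvectors. The result is
$$\|A^{a/2}-A_0^{a/2}\|_F^2\le\operatorname{tr}A^a-a\operatorname{tr}(AA_0^{a-1})+(a-1)\operatorname{tr}A_0^a .$$
Lemma 2 gives $\operatorname{tr}A^a\le(1+3Jd^{-0.48})\operatorname{tr}A_0^a$. Also $v_i^\top Av_i\ge(v_i^\top A_0v_i)(v_i^\top Rv_i)^2$, which gives $\operatorname{tr}(AA_0^{a-1})\ge(1-O(d^{-0.48}))\operatorname{tr}A_0^a$. This proves (9).

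The same bound holds for $C^{-1}Y_a$ up to a constant, because
$$C^{-1}Y_a-A_0^{a/2}=C^{-1}(Y_a-A_0^{a/2})+(C^{-1}-I)A_0^{a/2}.$$

**Step 4: averaging over $U$.** By (9), the moments of $A$ and $A_0$ agree up to factors $1+O(d^{-0.2})$, and so do their values of $\Lambda$. At the cost of a factor $1+o(1)$, we may therefore let $\mu,\pi_j,m_j$ in (7) refer to $A_0$. These quantities do not depend on $U$.

Let $g^{(a)}$ be the diagonal of $A_0^a$. By Step 3, the diagonals of $A^a$ and of $C^{-1}A^aC^{-\top}$ are each at most $2g^{(a)}$ plus a nonnegative vector whose entries sum to $O(d^{0.6})m_a$. Using $K_{il}\le d^{-0.98}$ for the terms that involve these vectors, (8) becomes
$$\mathbb E_sQ_{ab}\le\zeta^2\Big(4\|K\|\,\|g^{(a)}\|\,\|g^{(b)}\|+O(d^{0.62})\,m_am_b\Big).$$

For a uniform unit vector $u$ and any $F\succeq0$, we have $\mathbb E(u^\top Fu)^2\le3(\operatorname{tr}F/d)^2$. Hence $\mathbb E\|g^{(a)}\|^2\le3d\,m_a^2$, and
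$$\mathbb E[Q_{ab}\mathbf 1_{\mathcal E}]=O(\zeta^2d\,m_am_b).$$
By Lemma 3(iv), the expectation of (7) over $\mathcal E$ is $O(\zeta^2)$. Adding the two halves proves the lemma. ∎

### A.6 Hitting time: proof of Theorem 5

The algorithm and $\Phi$ are scale-invariant, so take $\|G\|=1$. Suppose $\kappa(G)>\kappa_\star$.

On $\mathcal E$, Lemma 2 supplies the hypothesis of Lemma 3(ii) for both $G$ and $G^{-1}$, with $|\epsilon_j|\le3J\alpha d^{-0.48}$. Let $\omega^+$ and $\omega^-$ be the weights of Lemma 3(iii) for these two matrices. Then
$$\Phi(H)-\Phi(G)\le2\alpha\sum_i(\omega_i^+-\omega_i^-)\,v_i^\top Kv_i+4\alpha d^{-0.9}.$$

Lemma 1(b) and the bound $\|K\|\le\sqrt d$ give
$$\mathbb E[v_i^\top Kv_i\mathbf 1_{\mathcal E}]=-\nu(\lambda_i-\bar\lambda)+O(d^{-0.97}). \tag{10}$$
The $\bar\lambda$ terms cancel, since both sets of weights sum to one. By Lemma 3(iii) and Jensen's inequality,
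$$\sum_i\omega_i^+\lambda_i\ge e^{-3\delta},\qquad\sum_i\omega_i^-\lambda_i\le\frac{e^{3\delta}}{\kappa(G)}\le e^{-4\delta}.$$
With $c_1=e^{-3\delta}-e^{-4\delta}$, we obtain
$$\mathbb E[(\Phi(H)-\Phi(G))\mathbf 1_{\mathcal E}]\le-(2c_1-o(1))\alpha\nu .$$

In the sampled version, $\alpha^2/s\le c_0\alpha\nu$. Choose $c_0=\min\{1,c_1/(2C_1)\}$. Then Lemma 4 applies and adds at most $c_1\alpha\nu/2$. By (2), the complement of $\mathcal E$ adds $O(d^{-9}\log d)$. In both versions, $\Phi$ therefore decreases by at least $c_1\alpha\nu$ in conditional expectation until time $\tau$.

Lemma 3(i) gives $-4\delta\le\Phi\le\log\kappa+2\delta$. Optional stopping yields
$$\mathbb E\tau\le\frac{\log\kappa(G_0)+6\delta}{c_1\alpha\nu}.$$
Either $\tau=0$ or $6\delta<\log\kappa(G_0)$. Substituting the two choices of $\alpha$ completes the proof. ∎

## B Proofs of the Lower Bounds

For $S\succ0$, the function $\det(S)^{k/2}\det(V^\top SV)^{-d/2}$ is a probability density with respect to the uniform law of $V$ (Chikuse, 1990). Equivalently, every fixed invertible $C$ satisfies
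$$\mathbb E\exp\big(-\tfrac d2\,\psi(C,V)\big)=1. \tag{11}$$

### B.1 Proof of Lemma 7

**Sparse corrections.** Round the entries of $B$ toward zero to multiples of $d^{-3}$. At most $d^{5sd}$ matrices arise. By (2), rounding multiplies $C=I+B$ on the left by $I+E$ with $\|E\|=O(d^{-3/2})$. It therefore changes $\psi$ by at most one. Bound the maximum of the exponentials by their sum, and apply (11) and Jensen's inequality:
$$\mathbb E\sup_B(-\psi)\le1+\tfrac2d\log d^{5sd}\le11s\log d. \tag{12}$$

**Dense corrections.** Fix $B$, $V$ and an integer $t\ge1$. For each row $i$, draw the vector $\alpha_0\operatorname{sign}(B_{il})e_l$ with probability $|B_{il}|/\alpha_0$, and draw zero with the remaining probability. Let row $i$ of $\widehat B$ be the average of $t$ independent draws. Then $\widehat B$ is allowed in an $(\alpha_0,t)$-rule and has mean $B$. Its rows are independent, and row $i$ has covariance at most $t^{-1}\operatorname{diag}(|B_{i1}|,\dots,|B_{id}|)$.

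Put $\widehat C=I+\widehat B$ and $S=C^\top C$. Then $\mathbb E\,\widehat C^\top\widehat C\preceq S+F/t$, where $F\succeq0$ is diagonal with trace at most $d$. Concavity of $\log\det$ and the inequality $V(V^\top SV)^{-1}V^\top\preceq S^{-1}$ give
$$\mathbb E\log\det(V^\top\widehat C^\top\widehat CV)\le\log\det(V^\top SV)+\frac{\operatorname{tr}(FS^{-1})}t .$$
The diagonal entries of $S^{-1}$ are the squared row norms of $C^{-1}$. So the last term is at most $\beta^2d/t$.

Next, pass from $C$ to $\widehat C$ one row at a time. Every intermediate matrix obeys the same row-sum bound, so it has positive determinant and an inverse with entries at most $\beta$ in absolute value. One replacement multiplies the determinant by $1+\xi$, where $\xi$ is the inner product of the row change with a column of the current inverse. Given the earlier rows,
$$\mathbb E\xi=0,\qquad\mathbb E\xi^2\le\beta^2/t,\qquad|\xi|\le2\beta .$$
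Applying the last bound to the reverse replacement gives $1+\xi\ge(1+2\beta)^{-1}$. Hence $\log(1+\xi)\ge\xi-O(\xi^2)$, and $\mathbb E\log\det\widehat C\ge\log\det C-O(d/t)$.

Some realization therefore has $\psi(\widehat C,V)\le\psi(C,V)+O(d/t)$. By (12), the expected supremum over dense $B$ is $O(t\log d+d/t)$. Take $t=\lceil\sqrt{d/\log d}\rceil$. ∎

### B.2 Proof of Theorem 8

Let $V_\ell$ be the image under $U_\ell$ of the top $k$ eigenvectors of $G_\ell$. It is uniform and independent of the past. By (4), layer $\ell$ lowers $\Psi$ by at most
$$Z_\ell=\sup_B\big(-\psi(I+B,V_\ell)\big)\ge0 .$$
Lemma 7 gives $\mathbb EZ_\ell=O(d/D(d,s))$. If $\tau$ is finite, then
$$\sum_{\ell<\tau}Z_\ell\ge\Psi(G_0)-\Psi(G_\tau)\ge\frac{k(d-k)}d\log\frac{\kappa_{1/2}(G_0)}{\kappa_1}.$$
We may assume $\mathbb E\tau<\infty$. Wald's identity then gives the theorem. ∎

### B.3 Proof of Theorem 10

Condition on the $Q_\ell$, and suppose that some $P$ succeeds. Rescale $C_1$ so that $G^{-1}\preceq P^\top P\preceq\sqrt\kappa\,G^{-1}$. The singular values of $P$ then lie in $[\kappa^{-1/2},\kappa^{1/4}]$.

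Round the entries of $P$ down to multiples of $h=(d\kappa)^{-2}$. The result is $P'=(I+E)P$ with $\|E\|\le1/d$, so $\kappa(P'GP'^\top)\le\kappa^{2/3}$. By (4),
$$\psi(P',V)\le-\frac{k(d-k)}{3d}\log\kappa .$$
For fixed $P'$, (11) and Markov's inequality bound the probability of this event by $\kappa^{-d^2/25}$.

It remains to count the possible $P'$. Put $n=Lsd\le d^2$. There are at most $d^n$ choices of supports. For each choice, the entries of $P$ are polynomials of degree at most $L\le d$ in $n$ real variables. The matrix $P'$ is determined by the signs of the polynomials $P_{ij}-rh$, over integers $|r|\le\kappa/h$.

A family of $m\ge n$ polynomials of degree at most $L$ in $n$ variables has at most $(O(Lm/n))^n$ sign patterns (Warren, 1968; Pollack and Roy, 1993). So at most $(d\kappa)^{O(n)}$ matrices $P'$ arise. For small $c$, this is at most $\kappa^{d^2/50}$. A union bound finishes the proof. ∎

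## C Proof of the Prediction Guarantee

By Section 3.1, it suffices to achieve $\|q_L\|\le d^{-c}$. Constants in this appendix may depend on $b$ and $c$.

Take $\alpha_0=1-e^{-1/200}$, so that $\delta=1/2$ and $J\ge2\log d$. Put
$$\eta=\alpha_0\nu,\qquad T=\Big\lceil\frac{20(c+1)\log d}{b\eta}\Big\rceil,\qquad r=\lfloor0.1\log_2d\rfloor .$$
A *stage* begins with $2T$ conditioning layers, each with $(\alpha,\gamma)=(\alpha_0,-\nu d)$. It ends with $r$ shrinking layers, with $(\alpha,\gamma)=(-1/2,\,4^i\log^2d)$ for $i=0,\dots,r-1$. The shrinking layers are needed because the noise added to the query is proportional to the size of the examples.

We analyze the conditioning layers until the first time that $\|G\|>1$, $\|q\|>1$, or the event $\mathcal E$ of a layer fails. The last cause has total probability $O(d^{-8})$. Steps 2 and 4 rule out the other two.

**Step 1: the mean eigenvalue.** On $\mathcal E$, every power $K^n$ with $n\ge1$ has entries at most $d^{-0.98}$. The series for $\log\det(I+\alpha_0K)$ is therefore $O(d^{0.02})$ in absolute value. Over $2T$ layers, $\det(G)^{1/d}$ changes by a factor $1+o(1)$. By AM–GM, $\bar\lambda\ge b/2$ throughout.

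**Step 2: the largest eigenvalue.** Lemma 2 and (10) give, for $j=\pm J$,
$$\mathbb E[\operatorname{tr}(G^+)^j\mathbf 1_{\mathcal E}]\le\sum_i\lambda_i^j\big(1-2j\eta(\lambda_i-\bar\lambda)+d^{-0.8}\big). \tag{13}$$
For $j=J$ this is at most $(1+d^{-0.8})\operatorname{tr}G^J$, because $\sum_i\lambda_i^J(\lambda_i-\bar\lambda)\ge0$. Initially $\operatorname{tr}G^J\le d\,4^{-J}\le1/d$. By the maximal inequality for nonnegative supermartingales, the norm exceeds one with probability $O(1/d)$.

**Step 3: the smallest eigenvalue.** Take $j=-J$ in (13), and split the sum at $\lambda_i=b/4$. The right side is at most
$$(1-J\eta b/3)\operatorname{tr}G^{-J}+4J\eta\,d\,(4/b)^J .$$
Initially $\operatorname{tr}G^{-J}\le d^{1+cJ}$. Iterating shows that, for $T\le\ell\le2T$, the expectation of $\operatorname{tr}G_\ell^{-J}$ over unstopped runs is $O(d)(4/b)^J$.

By Markov's inequality and a union bound, all these traces are at most $d^3(4/b)^J$ with probability $1-O(1/d)$. In that case $G_\ell\succeq(b/20)I$ for $T\le\ell\le2T$.

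**Step 4: the query.** Since $\|Xq\|\le1$, the query logits obey (6) by the same argument. Hence $\mathbb E\|p\|^2\le\mathbb E\max_jp_j\le2d^{-0.98}$. Lemma 11 with $n=d$, $z=0$ and $h=Xq$ gives
$$\mathbb E\|q^+\|^2\le\|q\|^2-\eta\|Xq\|^2+2d^{-0.98}. \tag{14}$$
Each increment of $\|q\|^2$ has absolute value at most $3\|p\|$, so its second moment is $O(d^{-0.98})$. Since $Td^{-0.98}=o(1)$, the $L^2$ maximal inequality for martingales keeps $\|q\|\le1$ with probability $1-o(1)$.

From time $T$ on, also stop if the conclusion of Step 3 fails. Then $\|Xq\|^2\ge(b/20)\|q\|^2$ in (14). Over unstopped runs,
$$\mathbb E\|q_{2T}\|^2\le e^{-\eta bT/20}+O(d^{-0.98}/\eta)\le d^{-0.4}.$$
With probability $1-o(1)$, the conditioning layers therefore end with
$$(b/20)I\preceq G\preceq I,\qquad\|q\|\le d^{-0.15}.$$

**Step 5: shrinking.** We show by induction that before shrinking layer $i$, the spectrum of $4^iG$ lies in $[b/30,2]$ and $\|q\|\le2d^{-0.15}$.

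Given this, the diagonal entries of $4^i\widetilde G$ are at least $b/30$. By (5), its other entries are $o(1)$ with probability at least $1-d^{-10}$. The logit gap is then $\Omega(\log^2d)$, so $\|C-\frac12I\|\le d^{-10}$.

The query logits are $O(2^id^{-0.15}\log^2d)=o(1)$. Hence $\|p\|\le2/\sqrt d$, and $q$ moves by at most $2^{1-i}/\sqrt d$. The accumulated errors in $4^iG$ and in $q$ are small enough to continue the induction.

**Step 6: repetition.** Let $\rho=2^{-r}\in[d^{-0.1},2d^{-0.1}]$. The stage ends with
$$(b/30)\rho^2I\preceq G\preceq2\rho^2I,\qquad\|q\|\le\rho .$$
After dividing $X$ and $q$ by $3\rho$, condition (3) holds again with $b/270$ in place of $b$. The network need not perform this division, since it is equivalent to multiplying all later $\gamma_\ell$ by $(3\rho)^{-2}$.

After $\lceil11c\rceil$ stages, $\|q\|\le(3\rho)^{11c}\le d^{-c}$. The number of stages is constant. The total depth is therefore $O(\sqrt{d\log d})$, and the total failure probability is $o(1)$. ∎
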